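# Differentially Private Federated Learning at a Cost Independent of Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for convex federated learning under record-level Differential Privacy (DP), including that of DP-SCAFFOLD, have a privacy term proportional to a bound on the gradients. This bound grows as the users' data move apart. We give an algorithm, DP-CENTER, whose privacy term depends only on the spread of the gradients *within* each user. It allows unbounded gradients and arbitrary heterogeneity, protects records from both a third party and the server, and converges at an accelerated rate. We also determine the minimax excess risk up to universal constants, under mild conditions on the dimension and on $\delta$. It has a threshold at $\Theta(\log(1/\delta)/\epsilon)$ records per user. Above the threshold, heterogeneity costs nothing. Below it, every private algorithm pays for the full gradient bound.

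## 1 INTRODUCTION

In Federated Learning (FL), $M$ users with $R$ records each fit a common model in $\mathbb R^d$ by exchanging messages with a server. Their data may differ widely, and their messages must not expose individual records. Noble, Bellet and Dieuleveut (2022) addressed both issues with DP-SCAFFOLD. Their algorithm runs for $T$ rounds, in each of which $lM$ users process $K$ mini-batches of size $sR$. For $\nu$-smooth convex objectives, their main theorem bounds the excess risk by

$$
\mathcal O\left(\mathcal C D_0\,\gamma\sqrt{\log(Tl/\delta)}+\frac{\varsigma D_0}{\sqrt{sRlMKT}}+\frac{\nu D_0^2}{l^{2/3}T}\right),
\qquad \gamma:=\frac{\sqrt{d\log(1/\delta)}}{\epsilon MR}. \tag{1}
$$

Here $D_0$ is the initial distance to a minimizer $x^*$, $\varsigma^2$ bounds the variance of the gradients within a user, and $\mathcal C$ bounds the norm of every gradient.

Heterogeneity enters (1) through $\mathcal C$, which is at least the norm of each user's gradient at $x^*$. For example, take the loss $\frac12\|x-v\|^2$ and translate the users' datasets away from each other while keeping their overall mean fixed. Then $\varsigma$, $\nu$ and $D_0$ do not change, but (1) diverges. The later algorithms that are optimal for Lipschitz losses behave in the same way.

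We show when this dependence can be removed and what replaces it. For users with at least a logarithmic number of records, divided by $\epsilon$, our algorithm replaces the first term of (1) by

$$
D_0\min\left\{\mathcal C\gamma,\ \varsigma\sqrt R\,\gamma,\ \varsigma\max(\sqrt\gamma,\gamma)\right\}.
$$

This is finite even for $\mathcal C=\infty$, and it vanishes with $\varsigma$. The last term of (1) becomes $\nu D_0^2/(lT)^2$. We prove that the new privacy term is optimal up to a constant whenever it is below the trivial error bound for the starting point. We also prove that $\mathcal C D_0\gamma$ is optimal in the same sense when $R\le\log(1/\delta)/(2\epsilon)$, even if all the records of each user are identical.

Section 2 discusses earlier work, Section 3 presents the setting and the algorithm, and Section 4 states the guarantees. Complete proofs are in the appendix.

## 2 RELATED WORK

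**Private FL on heterogeneous data.** SCAFFOLD (Karimireddy et al., 2020) removes heterogeneity from the optimization error by means of control variates, and Noble et al. (2022) make it private. Lowy and Razaviyayn (2023) and Gao et al. (2024) study a budget $\epsilon_s$ towards an untrusted server. They obtain accelerated methods whose privacy term, under full participation, is $\tilde{\mathcal O}(\mathcal CD_0\sqrt d/(\epsilon_sR\sqrt M))$. This is optimal over Lipschitz losses, and Reshef and Levy (2025) reach it under partial participation. These three papers also treat population risk, which we do not. All of them assume bounded gradients.

Error feedback avoids that assumption (Khirirat et al., 2023; Islamov et al., 2025). Those results concern non-convex objectives, with noise calibrated to the clipping level of a user's entire message.

**Moment assumptions.** Rates of the form $\gamma^{1-1/q}$ under a $q$-th moment bound are known for a single population (Kamath et al., 2022; Asi et al., 2024; see Lowy, 2026, for user-level DP). The moments there are taken around zero or around the population mean. On pooled federated data, they include the distances between users.

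**Noise adapted to concentrated data.** Propose-test-release (Dwork and Lei, 2009) and FriendlyCore (Tsfadia et al., 2022) scale the noise to the diameter of the data. The work closest to our mechanism is that of Asi and Liu (2024). They answer adaptive mean queries by monitoring a pairwise concentration score with the sparse vector technique, and we borrow this idea. Their estimator reads the whole dataset, is analyzed when all points lie in a small ball, and loses a logarithmic factor. We use a sampled test together with Huber's estimator. That estimator underlies centered clipping (Karimireddy et al., 2021) and was applied to user-level mean estimation by Zhao et al. (2024).

**Summary.** We know of no earlier record-level guarantee for FL whose privacy term is governed by within-user moments alone. The matching lower bound and the threshold in $R$ also appear to be new.

## 3 DP-CENTER

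### 3.1 Federated Learning Framework

User $i\in[M]$ holds $D_i=(d^i_1,\dots,d^i_R)$. We minimize

$$
F=\frac1M\sum_{i=1}^MF_i,\qquad F_i(x)=\frac1R\sum_{j=1}^Rf_i(x,d^i_j).
$$

Write $g_{ij}(x)=\nabla f_i(x,d_j^i)$, $F^*=\min F$ and $\mathcal B=\{x:\|x-x^0\|\le D_0\}$. In each round the server contacts at most $lM$ users of its choice. We take $lM$ and $sR$ to be integers and $T\ge4/l$, which is the length of the warm start of DP-SCAFFOLD.

**Assumption 1.** Each $F_i$ is $\nu$-smooth. The function $F$ is convex and has a minimizer $x^*\in\mathcal B$.

**Assumption 2.** There are $q\in[2,\infty]$, $\varsigma>0$ and $\mathcal C\in(0,\infty]$ such that, for all $i$ and all $x\in\mathcal B$,

$$
\Big(\frac1R\sum_j\|g_{ij}(x)-\nabla F_i(x)\|^q\Big)^{1/q}\le\varsigma,\qquad \max_j\|g_{ij}(x)\|\le\mathcal C .
$$

The setting of (1) is the case where $q=2$, $\mathcal C<\infty$ and each $F_i$ is convex. As there, the constants in the assumptions are public and are used for tuning. The quantity that will replace $\mathcal C$ is

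$$
\mathcal C_*:=\min\{\mathcal C,\ \varsigma r^{1/q}\},\qquad r:=\min\{R,\max\{1,1/\gamma\}\}.
$$

### 3.2 Privacy Model

Two joint datasets $D,D'$ are neighbors if they differ in the value of one record.

**Definition 3.1** (Dwork and Roth, 2014). A protocol is $(\epsilon,\delta)$-DP towards an observer if the laws $P,P'$ of that observer's view on any two neighbors satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$.

The *third party* sees the output and all intermediate models. The honest-but-curious *server* sees every message. Privacy must hold for all datasets, including those that violate Assumptions 1 and 2. Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1/4]$ and $\Lambda:=\log(1/\delta)$.

### 3.3 Description of DP-CENTER

Let $H_\lambda(w)$ equal $\|w\|^2/2$ for $\|w\|\le\lambda$, and $\lambda\|w\|-\lambda^2/2$ otherwise. Its gradient $\mathrm{clip}_\lambda$ is the projection onto the ball of radius $\lambda$. The *Huber mean* of $g_1,\dots,g_b$ is the minimizer of $h\mapsto\sum_jH_\lambda(g_j-h)$, taken of least norm if there are several. It solves $\sum_j\mathrm{clip}_\lambda(g_j-h)=0$, so the gradients are clipped around their own center. We treat this local computation as exact.

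Choose an integer $1\le J\le\min\{1/l,\sqrt M\}$, the number of model updates per epoch. The main case is $J=1$. Set

$$
N=\lfloor lT/4\rfloor,\quad b=\min\{R,KsR\},\quad m=\lceil M/J\rceil,\quad a=\lceil5500\log(MN/\delta)\rceil,
$$

$$
\lambda=32\,\mathcal C_*,\qquad \sigma=\frac{500\,\lambda\sqrt{\bar N\Lambda}}{\epsilon R\sqrt M},
$$

where $\bar N=N$ if $J=1$ and $\bar N=N+\Lambda$ otherwise. The step-size parameter $\mu$ is given in (5). We have not optimized the numerical constants.

**Algorithm 1: reply of user $i$ to a query $y$.** Before training, the user draws a secret standard logistic variable $\Theta_i$.

1. Draw $a$ independent uniform pairs $(j,j')\in[R]^2$. Let $Y$ count those with $\|g_{ij}(y)-g_{ij'}(y)\|>\lambda/4$.
2. Draw a standard logistic variable $Z$. If $Y+Z>a/10+\Theta_i$, send STOP and never reply again.
3. Otherwise, draw a fresh uniform subset $S\subset[R]$ of size $b$. Send the Huber mean of $(g_{ij}(y))_{j\in S}$ plus $\mathcal N(0,\sigma^2I_d)$.

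Let $\mathrm{Poll}(C,y)$ be the average of fresh replies to $y$ from the users in $C$.

**Algorithm 2: server.** If any user sends STOP, halt and output $\hat x=x^0$. Set $z^0=x^0$. For $t=1,\dots,N$, with $\tau=2/(t+1)$:

1. Set $z_0=z^{t-1}$, and write $y_k=(1-\tau)x^{t-1}+\tau z_k$ for each $k$.
2. Compute the control variate $G_0=\mathrm{Poll}([M],y_0)$.
3. For $k=0,\dots,J-1$:
   - If $k\ge1$, draw a uniform cohort $C_k$ of $m$ users and set $G_k=G_0+\mathrm{Poll}(C_k,y_k)-\mathrm{Poll}(C_k,y_0)$.
   - Set $z_{k+1}=\arg\min_{z\in\mathcal B}\ \langle G_k,z\rangle+\frac{\mu\tau}2\|z-z_0\|^2+\frac{J\mu\tau}2\|z-z_k\|^2$.
4. Set $x^t=\frac1J\sum_{k=1}^Jy_k$ and $z^t=\frac12\big(z_J+\frac1J\sum_{k=1}^Jz_k\big)$.

Output $\hat x=x^N$.

**Resources.** All queries lie in $\mathcal B$. An epoch takes $\lceil1/l\rceil+(J-1)\lceil1/(lJ)\rceil\le4/l$ rounds, so the protocol fits in $T$ rounds. When $b\ge a$, a contacted user evaluates at most $6KsR$ gradients and sends at most two vectors. Up to a constant, this is the budget of DP-SCAFFOLD.

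**Uncentered version.** For small local datasets and $\mathcal C<\infty$, we skip the test and use the average of the $\mathrm{clip}_{\mathcal C}(g_{ij}(y))$ instead of the Huber mean. In this version $\mathcal C_*$ is replaced by $\mathcal C$ everywhere.

## 4 THEORETICAL ANALYSIS

### 4.1 Privacy

**Theorem 4.1 (Privacy guarantee).** Let $n=J$ for the third party and $n=M$ for the server, and set $\epsilon_n=\max\{\epsilon\sqrt n,\ \epsilon^2n/\Lambda\}$. Suppose that

- (i) $b=R$ or $N(b/R)^2\ge\epsilon_n$;
- (ii) $b\ge a$ and $R\ge33a/\min\{1,\epsilon_n\}$.

Then DP-CENTER is $(\epsilon_n,\delta)$-DP towards that observer. The uncentered version needs only (i).

With $J=1$, the protocol is therefore $(\epsilon,\delta)$-DP towards a third party. Towards the server, the level is $\epsilon\sqrt M$ as long as this is at most $\Lambda$, compared with $\epsilon\sqrt{M/l}$ in Noble et al. (2022). Condition (i) is the usual one for subsampled Gaussian noise (Abadi et al., 2016), and it holds whenever $Ks\ge1$. Condition (ii) does not involve the dimension.

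**Sketch of proof.** The Huber mean has sensitivity $3\lambda/b$ when most of the batch lies in a ball of radius $\lambda/4$, wherever that ball is. The tests certify this concentration, and together they cost only $\mathcal O(a/R)$ in privacy. On certified queries we apply Rényi accounting. See Appendix B.

**Remark on user sampling.** The third-party analysis of Noble et al. applies amplification by subsampling to the choice of users. The standard lemma does not cover that step: exchanging a sampled user changes $R$ records, and an aggregate can reveal who was sampled (Hasırcıoğlu and Gündüz, 2022). Theorem 4.1 holds even if the cohorts are public.

### 4.2 Utility

**Theorem 4.2 (Utility result).** Under Assumptions 1 and 2,

$$
\mathbb E[F(\hat x)]-F^*=\mathcal O\Bigg(\underbrace{\mathcal C_*D_0\,\gamma\sqrt{\bar N/N}}_{\text{privacy}}+\underbrace{\frac{\varsigma D_0\sqrt{(1-Ks)_+}}{\sqrt{sRlMKT}}+\frac{\nu D_0^2}{J(lT)^2}}_{\text{optimization}}\Bigg).
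$$

The hidden constant is universal, and $\bar N/N=1$ when $J=1$.

We compare the three terms with (1), taking $J=1$.

1. The privacy term has $\mathcal C_*$ in place of $\mathcal C\sqrt{\log(Tl/\delta)}$. The gain is unbounded, as the example of Section 1 shows. For $1/R\le\gamma\le1$, the term is at most $\varsigma D_0\gamma^{1-1/q}$.
2. The sampling term is never larger, and it is zero when $Ks\ge1$.
3. The last term decays as $T^{-2}$, and is no larger than that of (1) once $T\ge l^{-4/3}$.

For shorter horizons, the choice $J=\lfloor l^{-1/3}\rfloor$ keeps every term at most its counterpart in (1), up to constants. The server guarantee is unchanged, but the third-party level that we prove is then $\epsilon_J$ rather than $\epsilon$.

If only the server matters, with a budget $\epsilon_s\le1$, take $\epsilon=\epsilon_s/\sqrt M$, $J=1$ and $b=R\ge33a/\epsilon_s$. This replaces $\mathcal C$ by $\mathcal C_*$ in the empirical-risk privacy term known for untrusted servers.

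**Sketch of proof and originality.** A deterministic inequality bounds the distance between the Huber mean and the ordinary mean by the tail of the within-user deviations. Each reply therefore has bias $\mathcal O(\mathcal C_*\gamma)$, and its variance does not depend on heterogeneity. The server loop combines known ideas: the gradient estimator of Johnson and Zhang (2013), momentum between epochs (Allen-Zhu, 2018), and gradient sliding (Lan, 2016). Appendix C shows that this loop does not amplify the bias.

### 4.3 Optimality

Let $\mathcal E^*$ be the minimax value of $\mathbb E[F(\hat x)]-F^*$. The worst case is over losses and datasets satisfying Assumptions 1 and 2. The minimum is over all algorithms whose output is $(\epsilon,\delta)$-DP, including centralized ones.

**Theorem 4.3 (Minimax risk).** There is a universal constant $c_0$ such that, if $d\ge c_0\Lambda$ and $\delta\le\epsilon^2/d$, then

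$$
\mathcal E^*\asymp
\begin{cases}
D_0\min\{\nu D_0,\ \mathcal C,\ \mathcal C_*\gamma\}&\text{if }R\ge180\,\Lambda/\epsilon,\\[3pt]
D_0\min\{\nu D_0,\ \mathcal C,\ \mathcal C\gamma\}&\text{if }R\le\Lambda/(2\epsilon),
\end{cases}
$$

with universal constants. The upper bounds are attained by federated protocols that are also $(\epsilon_M,\delta)$-DP towards the server. The lower bounds hold for convex smooth per-record losses that satisfy Assumption 2 on all of $\mathbb R^d$. The second lower bound holds even if all the records of each user are identical.

**Take-away messages.** Suppose $\mathcal C=\infty$. Below the threshold, no private algorithm improves on the trivial bound $\nu D_0^2/2$ by more than a constant factor, however many users there are. With a constant factor more records per user, the risk no longer depends on heterogeneity and tends to zero as $M$ grows.

The dimension-free threshold relies on approximate DP. Under zero-concentrated DP with the corresponding parameter $\rho\asymp\epsilon^2/\Lambda$, one needs $R=\Omega(\sqrt{d\Lambda}/\epsilon)$ (Appendix D.3).

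## 5 CONCLUSION

Once each user holds order $\log(1/\delta)/\epsilon$ records, the cost of record-level privacy in smooth convex FL is set by the variation within users, and Theorem 4.3 gives this cost up to constants. We do not claim that the number of rounds is optimal. We leave open the exact constant in the threshold, and whether the third-party level can stay at $\epsilon$ when $J>1$. Practical use would also require much smaller numerical constants.

## References

- Abadi, Chu, Goodfellow, McMahan, Mironov, Talwar, Zhang (2016). Deep learning with differential privacy. *CCS*.
- Allen-Zhu (2018). Katyusha X. *ICML*.
- Asi, Liu (2024). User-level differentially private stochastic convex optimization: efficient algorithms with optimal rates. arXiv:2311.03797.
- Asi, Liu, Tian (2024). Private stochastic convex optimization with heavy tails. arXiv:2406.02789.
- Bassily, Smith, Thakurta (2014). Private empirical risk minimization. *FOCS*.
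- Bun, Steinke (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*.
- Bun, Ullman, Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Cai, Wang, Zhang (2021). The cost of privacy. *Annals of Statistics*.
- Dwork, Lei (2009). Differential privacy and robust statistics. *STOC*.
- Dwork, Roth (2014). *The Algorithmic Foundations of Differential Privacy*.
- Gao, Lowy, Zhou, Wright (2024). Private heterogeneous federated learning without a trusted server revisited. arXiv:2407.09690.
- Hasırcıoğlu, Gündüz (2022). Privacy amplification via random participation in federated learning. arXiv:2205.01556.
- Islamov, Horváth, Lucchi, Richtárik, Gorbunov (2025). Double momentum and error feedback for clipping with fast rates and differential privacy. arXiv:2502.11682.
- Johnson, Zhang (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.
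- Kamath, Liu, Zhang (2022). Improved rates for differentially private stochastic convex optimization with heavy-tailed data. arXiv:2106.01336.
- Karimireddy, He, Jaggi (2021). Learning from history for Byzantine robust optimization. *ICML*.
- Karimireddy, Kale, Mohri, Reddi, Stich, Suresh (2020). SCAFFOLD. *ICML*.
- Khirirat, Gorbunov, Horváth, Islamov, Karray, Richtárik (2023). Clip21. arXiv:2305.18929.
- Lan (2016). Gradient sliding for composite optimization. *Mathematical Programming*.
- Lowy (2026). Optimal user-level private stochastic convex optimization and mean estimation with heavy tails. arXiv:2611.28460.
- Lowy, Razaviyayn (2023). Private federated learning without a trusted server. arXiv:2106.09779.
- Nelson (1973). The free Markoff field. *Journal of Functional Analysis*.
- Noble, Bellet, Dieuleveut (2022). Differentially private federated learning on heterogeneous data. *AISTATS*; arXiv:2111.09278.
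- Reshef, Levy (2025). Privacy-preserving federated convex optimization. arXiv:2506.02563.
- Steinke, Ullman (2016). Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*.
- Tsfadia, Cohen, Kaplan, Mansour, Stemmer (2022). FriendlyCore. *ICML*.
- Wang, Balle, Kasiviswanathan (2020). Subsampled Rényi differential privacy and analytical moments accountant. *Journal of Privacy and Confidentiality*.
- Zhao, Lai, Shen, Li, Wu, Liu (2024). A Huber loss minimization approach to mean estimation under user-level differential privacy. *NeurIPS*.

## ORGANIZATION OF THE APPENDIX

Appendix A gives two properties of the Huber mean. Appendices B, C and D prove Theorems 4.1, 4.2 and 4.3 respectively.

## A PROPERTIES OF THE HUBER MEAN

Fix $c\in\mathbb R^d$, and call a vector *near* if it is within distance $\lambda/4$ of $c$. Let $h$ be the Huber mean of $g_1,\dots,g_b$, and let $\bar g$ be their average.

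**Lemma A.1 (Stability).** Suppose $g_j$ is near for all $j$ in a set $I$ with $|I|\ge3b/4$. Then $\|h-c\|\le7\lambda/12$. Moreover, changing one $g_j$ with $j\notin I$ arbitrarily moves $h$ by at most $3\lambda/b$.

*Proof.* In the objective, replace $H_\lambda(g_j-h)$ by $\|g_j-h\|^2/2$ for $j\in I$. The new objective is $|I|$-strongly convex, and it equals the old one on the ball of radius $3\lambda/4$ around $c$. Its minimizer $\tilde h$ satisfies

$$
|I|(\tilde h-c)=\sum_{j\in I}(g_j-c)+\sum_{j\notin I}\mathrm{clip}_\lambda(g_j-\tilde h).
$$

Hence $\|\tilde h-c\|\le\lambda/4+\lambda/3<3\lambda/4$. So $\tilde h$ is a strict local minimizer of the original convex objective, and $h=\tilde h$.

Changing one $g_j$ outside $I$ changes the gradient of the new objective by at most $2\lambda$. Its minimizer therefore moves by at most $2\lambda/|I|\le3\lambda/b$. ∎

**Lemma A.2 (Accuracy).** For arbitrary vectors, $\|h-\bar g\|\le13\bar t$, where

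$$
\bar t=\frac1b\sum_j\|g_j-c\|\,\mathbf 1\{g_j\text{ is not near}\}.
$$

*Proof.* Suppose first that at least $3b/4$ vectors are near. Since $\sum_j\mathrm{clip}_\lambda(g_j-h)=0$, we have $\|h-\bar g\|\le\frac1b\sum_j(\|g_j-h\|-\lambda)_+$. By Lemma A.1, this is at most $\bar t$.

Otherwise $\bar t\ge\lambda/16$. Compare the objective at $h$ and at $c$, using $\lambda\|w\|-\lambda^2/2\le H_\lambda(w)\le\lambda\|w\|$. This gives

$$
\|h-\bar g\|\le\frac1b\sum_j\|g_j-h\|\le\frac\lambda2+\frac1b\sum_j\|g_j-c\|\le\frac{3\lambda}4+\bar t\le13\bar t.\qquad∎
$$

## B DETAILS ON PRIVACY ANALYSIS

### B.1 Subsampled Gaussian Noise

Our estimator has no global sensitivity bound, so we need a local form of the subsampling bound of Wang et al. (2020). The proof follows their binomial expansion.

**Lemma B.1.** Let $P=(1-\bar s)G+\bar sG_1$ and $Q=(1-\bar s)G+\bar sG_2$, where $G_1,G_2$ are Gaussians and $G$ is a finite mixture of Gaussians. Suppose that all components have covariance $I_d$ and that their means are within distance $u$ of each other. Let $\alpha\ge2$ be an integer. If $\bar s=1$ or $\alpha u^2\le1$, then

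$$
\mathbb E_Q(P/Q)^\alpha\le\exp(44\alpha^2\bar s^2u^2).
$$

*Proof.* For $\bar s=1$, the left side is at most $e^{\alpha(\alpha-1)u^2/2}$ by direct computation. Otherwise write $P/Q=1+\bar sU$, where $U=(G_1-G_2)/Q$ has mean zero under $Q$.

Let $2\le k\le\alpha$. By convexity of $t\mapsto t^{1-k}$,

$$
\mathbb E_Q|U|^k\le\max_{G'}\|G_1/G'-G_2/G'\|^k_{L^k(G')},
$$

where $G'$ ranges over the components of $Q$. Under $G'$, each ratio has the law of $e^{w\xi-w^2/2}$, with $\xi\sim\mathcal N(0,1)$ and $0\le w\le u$.

Gaussian hypercontractivity (Nelson, 1973) states that the Ornstein–Uhlenbeck operator with correlation $(k-1)^{-1/2}$ is a contraction from $L^2$ to $L^k$. This operator maps $e^{w'\xi-w'^2/2}-1$, with $w'=w\sqrt{k-1}$, to $e^{w\xi-w^2/2}-1$. Hence

$$
\|e^{w\xi-w^2/2}-1\|_k\le(e^{(k-1)w^2}-1)^{1/2}\le\sqrt{2k}\,u,
$$

and so $\mathbb E_Q|U|^k\le(8ku^2)^{k/2}$.

Put $z^2=8e\alpha^2\bar s^2u^2$. Using $\binom\alpha k\le\alpha^k/k!$, then $k^k\le e^kk!$, and then Cauchy–Schwarz with weights $2^{-k}$, we get

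$$
\mathbb E_Q(P/Q)^\alpha\le1+\sum_{k\ge2}\frac{z^k}{\sqrt{k!}}\le1+\sqrt{\tfrac12\big(e^{2z^2}-1-2z^2\big)}\le e^{2z^2}.
$$

The last step uses $e^x-1-x\le(e^x-1)^2/2$ for $x\ge0$. Finally, $16e<44$. ∎

### B.2 The Concentration Test

Let $p(D_i,y)$ be the fraction of pairs $(j,j')\in[R]^2$ with $\|g_{ij}(y)-g_{ij'}(y)\|>\lambda/4$. Changing one record changes $p$ by at most $2/R$. In Algorithm 1, $Y\sim\mathrm{Bin}(a,p)$.

Call a test *inaccurate* if one of $|Y-ap|$, $|Z|$, $|\Theta_i|$ is at least $a/45$. Hoeffding's inequality and the logistic tail bound give

$$
\mathbb P(\text{a given test is inaccurate})\le6e^{-a/1100}\le6\big(\delta/(MN)\big)^5. \tag{2}
$$

An accurate test passes if $p\le1/32$ and stops if $p>1/6$.

The next lemma adapts the sparse vector argument (Dwork and Roth, 2014) to a sampled score.

**Lemma B.2.** Fix a sequence of queries. Fix also a sequence of outcomes, all of which are passes except possibly the last. The probabilities of these outcomes on two neighboring datasets are within a factor $e^{6ea/R}$ of each other.

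*Proof.* Let $\Phi$ and $\phi$ be the logistic distribution function and density. Both $\log\phi$ and $\log(1-\Phi)$ are 1-Lipschitz. Given $\Theta_i=\theta$, a test passes with probability $\pi(p,\theta)=\mathbb E\,\Phi(a/10+\theta-Y)$.

Let $Y^-$ count only the first $a-1$ pairs. Differentiating the binomial law gives

$$
|\partial_p\pi|=a\,\mathbb E\int_0^1\phi(a/10+\theta-Y^--t)\,dt\le ea\,\mathbb E\,\phi(a/10+\theta-Y)=ea\,\partial_\theta\pi .
$$

Put $\eta=2ea/R$. For $|p-p'|\le2/R$, it follows that

$$
\pi(p,\theta)\le\pi(p',\theta+\eta)\le\pi(p,\theta+2\eta).
$$

The second inequality implies $1-\pi(p,\theta)\le e^{2\eta}\big(1-\pi(p',\theta+\eta)\big)$. Multiply over the queries, and integrate using $\phi(\theta)\le e^\eta\phi(\theta+\eta)$. The total factor is $e^{3\eta}$. ∎

### B.3 Proof of Theorem 4.1

Let $D$ and $D'$ differ in record $j^*$ of user $i$. Draw all cohorts in advance and reveal them to the observer. Give the third party all test outcomes and poll averages up to the first STOP. For either observer, each query is then a function of the earlier part of the view.

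**Step 1: changing the tests.** Let $P$ and $P'$ be the laws of the view under $D$ and $D'$. Let $P_h$ be its law in a hybrid run, in which the tests use $D'$ and the Huber means use $D$.

The density of a view factors into two parts. The first is the probability of user $i$'s test outcomes at the queries that the view determines. The second is common to $P$ and $P_h$. Lemma B.2 and condition (ii) thus give

$$
P\le e^{\min\{1,\epsilon_n\}/2}P_h .
$$

**Step 2: excluding rare events.** Generate each batch of user $i$ in two stages. First draw a uniform $(b-1)$-subset $S^-$ of $[R]\setminus\{j^*\}$. Then add $j^*$ with probability $\bar s=b/R$, and otherwise add a uniform index outside $S^-\cup\{j^*\}$. The result is a uniform $b$-subset.

When $p(D_i',y)\le1/6$, some gradient $c$ of $D_i'$ at $y$ has at most $R/6$ of the gradients farther than $\lambda/4$ from it. Fix such a $c$ as a function of $(D_i',y)$. We interrupt the hybrid run and the run on $D'$ as soon as one of the following occurs:

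- (a) the cohorts schedule more than $6\bar N$ queries for user $i$;
- (b) user $i$ passes a test at a query with $p(D_i',y)>1/6$;
- (c) fewer than $3b/4$ of the gradients indexed by $S^-$ are near $c$.

Event (a) is impossible for $J=1$. For $J>1$, the number of queries is $N+2X$, where $X$ is binomial with mean $N(J-1)m/M\le N$. Since $\mathbb Ee^X\le e^{2N}$, we have $\mathbb P(X>2N+3\Lambda)\le\delta^3$. So (a) has probability at most $\delta^3$.

For (c), the expected number of far gradients in $S^-$ is at most $b/5$, and (c) requires more than $b/4-1\ge b/5+b/40$ of them. Hoeffding's inequality for sampling without replacement bounds its probability by $e^{-b/800}\le e^{-a/1100}$ per query.

User $i$ receives at most $2NJ$ queries. By (2), events (b) and (c) have total probability at most $14\delta^5\le\delta^3$. Each run is therefore interrupted with probability at most $2\delta^3$.

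**Step 3: accounting for the releases.** Enlarge the view by revealing the thresholds, the sets $S^-$, and the batches of the other users. The two interrupted runs then have the same conditional laws at every step, except at the releases that involve user $i$.

After known terms are removed, such a release is user $i$'s Huber mean plus isotropic Gaussian noise of variance at least $\sigma^2M/n$. Indeed, the server sees one user's noise, while the third party sees a sum of at least $M/J$ independent noises.

By Lemma A.1, all completions of $S^-$, in either dataset, have Huber means within $3\lambda/b$ of each other. Put $\rho=\epsilon^2n/\Lambda$. After rescaling, we are in the setting of Lemma B.1 with

$$
u^2=\frac{9\lambda^2n}{b^2\sigma^2M},\qquad \bar s^2u^2=\frac{9\rho}{500^2\bar N}.
$$

Take $\alpha=1+\lceil8\Lambda/\epsilon_n\rceil$. Since $\rho\le\epsilon_n$ and $\Lambda\rho\le\epsilon_n^2$, we have $\alpha\rho\le10\epsilon_n$. Condition (i) then gives $\bar s=1$ or $\alpha u^2\le1$.

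Let $L$ be the likelihood ratio of the interrupted hybrid run to the interrupted run on $D'$. Apply Lemma B.1 conditionally to each of the at most $6\bar N$ releases, and use $\alpha\le2(\alpha-1)$:

$$
\log\mathbb E_{P'}L^\alpha\le\frac{44\cdot54}{500^2}\,\alpha^2\rho\le\frac{(\alpha-1)\epsilon_n}4 .
$$

Markov's inequality gives $P_h(L>e^{\epsilon_n/2})\le e^{-(\alpha-1)\epsilon_n/4}\le\delta^2$. Combining the three steps,

$$
P(E)\le e^{\epsilon_n}P'(E)+e^{1/2}(\delta^2+2\delta^3)\le e^{\epsilon_n}P'(E)+\delta .
$$

In the uncentered version, the sensitivity is always at most $2\mathcal C/b\le3\lambda/b$. Step 1 and events (b) and (c) are then not needed, and neither is condition (ii). ∎

## C PROOF OF UTILITY

We first analyze the run in which the test outcomes are ignored and every query is answered.

### C.1 Bias and Variance of a Reply

Put $\beta=13\,\mathcal C_*\gamma$, $v=\varsigma^2(1/b-1/R)$ and $V=d\sigma^2+680v+2\beta^2$.

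**Lemma C.1.** The reply of user $i$ to $y\in\mathcal B$ has mean within $\beta$ of $\nabla F_i(y)$, and total variance at most $V$.

*Proof.* Apply Lemma A.2 with $c=\nabla F_i(y)$. We claim that $\mathbb E\bar t\le\mathcal C_*\gamma$.

Every deviation $\|g_{ij}(y)-c\|$ is at most $\min\{2\mathcal C,\varsigma R^{1/q}\}$. So $\bar t=0$ if $\mathcal C_*$ equals $\mathcal C$ or $\varsigma R^{1/q}$. In the remaining case, $q<\infty$, $r\ge1/\gamma$ and $\mathcal C_*^q=\varsigma^qr$. Then

$$
\mathbb E\bar t\le\varsigma^q(4/\lambda)^{q-1}\le\mathcal C_*/r\le\mathcal C_*\gamma .
$$

This proves the claim. Since $\mathbb E\bar g=c$, the bound on the bias follows.

For sampling without replacement, both $\bar g$ and $\bar t$ have variance at most $2v$. Hence

$$
\mathbb E\|h-c\|^2\le4v+338\big(2v+(\mathbb E\bar t)^2\big)\le680v+2\beta^2 .
$$

The Gaussian noise adds $d\sigma^2$. In the uncentered version, clipping is inactive and both bounds are immediate. ∎

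### C.2 Progress in One Epoch

Let $W=7V/M+18\beta^2$, $\Delta_t=\mathbb EF(x^t)-F^*$ and $A_t=\mathbb E\|z^t-x^*\|^2$.

**Lemma C.2.** If $\mu\ge3\nu/J$, then with $\tau=2/(t+1)$,

$$
\Delta_t\le(1-\tau)\Delta_{t-1}+\mu\tau^2(A_{t-1}-A_t)+6\beta\tau D_0+W/\mu. \tag{3}
$$

*Proof.* Put $w=(1-\tau)x^{t-1}+\tau x^*$, $e_k=G_k-\nabla F(y_k)$ and $L=J\mu$. Note that $w-y_k=\tau(x^*-z_k)$.

The point $y_{k+1}$ minimizes $\langle G_k,y\rangle+\frac\mu2\|y-y_0\|^2+\frac L2\|y-y_k\|^2$ over $(1-\tau)x^{t-1}+\tau\mathcal B$. This set contains $w$, so strong convexity gives

$$
\begin{aligned}
\langle G_k,y_{k+1}-w\rangle\le{}&\tfrac\mu2\big(\|w-y_0\|^2-\|y_{k+1}-y_0\|^2\big)+\tfrac L2\big(\|w-y_k\|^2-\|y_{k+1}-y_k\|^2\big)\\
&-\tfrac{L+\mu}2\|w-y_{k+1}\|^2 .
\end{aligned}
$$

By smoothness and convexity,

$$
F(y_{k+1})-F(w)\le\langle G_k-e_k,y_{k+1}-w\rangle+\tfrac\nu2\|y_{k+1}-y_k\|^2 .
$$

Since $L\ge2\nu$, we also have $\langle e_k,y_k-y_{k+1}\rangle-\frac{L-\nu}2\|y_{k+1}-y_k\|^2\le\|e_k\|^2/L$.

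Combine these three inequalities and average over $k$. Jensen's inequality and the definitions of $x^t$ and $z^t$ yield

$$
\begin{aligned}
F(x^t)-F(w)\le{}&\mu\tau^2\big(\|z^{t-1}-x^*\|^2-\|z^t-x^*\|^2\big)\\
&+\frac1J\sum_{k=0}^{J-1}\Big[\langle e_k,w-y_k\rangle+\frac{\|e_k\|^2}{J\mu}-\frac\mu2\|y_k-y_0\|^2\Big].
\end{aligned}\tag{4}
$$

Here we used $\sum_{k=1}^J\|y_k-y_0\|^2\ge\sum_{k=0}^{J-1}\|y_k-y_0\|^2$.

Write $s_k=\mathbb E\|y_k-y_0\|^2$. By Lemma C.1, we can split $e_k=\zeta+\omega_k+b_k$ as follows.

- $\zeta$ is the centered noise in $G_0$, with $\mathbb E\|\zeta\|^2\le V/M$.
- $\omega_k$ is the centered noise in the two cohort polls, plus the error from sampling the differences $\nabla F_i(y_k)-\nabla F_i(y_0)$. It has mean zero given the past, and $\mathbb E\|\omega_k\|^2\le(2V+\nu^2s_k)/m$. For $k=0$ it is zero.
- $b_k$ collects the biases of at most three polls, so $\|b_k\|\le3\beta$.

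The vector $w-y_0$ is fixed before $\zeta$ is drawn, and $\|w-y_k\|\le2\tau D_0$. Therefore

$$
\mathbb E\langle e_k,w-y_k\rangle\le6\beta\tau D_0+\mathbb E\langle\zeta,y_0-y_k\rangle\le6\beta\tau D_0+\frac V{\mu M}+\frac\mu4s_k .
$$

Since $Jm\ge M$,

$$
\frac{\mathbb E\|e_k\|^2}{J\mu}\le\frac{6V}{\mu M}+\frac{18\beta^2}\mu+\frac{2\nu^2}{\mu M}s_k .
$$

As $J^2\le M$, we have $2\nu^2/(\mu M)\le\mu/4$. The terms in $s_k$ are thus absorbed by the negative term in (4). Finally, $F(w)\le(1-\tau)F(x^{t-1})+\tau F^*$, which gives (3). ∎

### C.3 Proof of Theorem 4.2

Choose

$$
\mu=\max\{3\nu/J,\ \sqrt W\,N^{3/2}/D_0\}. \tag{5}
$$

Divide (3) by $\tau^2$ and sum over $t$. The coefficient $(1-\tau)/\tau^2=(t^2-1)/4$ is at most $t^2/4$ and vanishes for $t=1$, so the sum telescopes:

$$
\Delta_N\le\frac{4\mu D_0^2}{N^2}+7\beta D_0+\frac{NW}\mu\le\frac{12\nu D_0^2}{JN^2}+7\beta D_0+5D_0\sqrt{W/N}.
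$$

By the choice of $\sigma$, we have $\sqrt{d\sigma^2/(MN)}=500\lambda\gamma\sqrt{\bar N/N}$. Also $v=\varsigma^2(1-Ks)_+/(KsR)$ and $N\ge lT/8$. Hence $\Delta_N$ satisfies the bound of the theorem.

It remains to account for STOP. If $\mathcal C_*=\mathcal C$, then $p(D_i,y)=0$ on $\mathcal B$. Otherwise $\lambda/4\ge8\varsigma$, and Markov's inequality gives $p(D_i,y)\le2\varsigma^2/(8\varsigma)^2=1/32$. In both cases only an inaccurate test can stop the run.

There are at most $2NJM$ tests, so by (2) the run stops with probability at most $1/(JN^2)$. Since $F(x^0)-F^*\le\nu D_0^2/2$, this adds at most $\nu D_0^2/(2JN^2)$ to the risk. ∎

## D PROOF OF OPTIMALITY

### D.1 Upper Bounds in Theorem 4.3

Returning $x^0$ gives excess risk at most $D_0\min\{\nu D_0,\mathcal C\}$. For every $R$, the uncentered version with $J=1$, $b=R$ and $N$ large gives $\mathcal O(\mathcal CD_0\gamma)$.

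DP-CENTER gives $\mathcal O(\mathcal C_*D_0\gamma)$ under condition (ii), which involves $\log(MN)$. To cover every $R\ge180\Lambda/\epsilon$, take $J=1$ and $b=R$, and replace the repeated tests by a single test before training. This variant need not be computationally efficient.

User $i$ computes $\bar p=\sup_{y\in\mathcal B}p(D_i,y)$, which has sensitivity $2/R$. It adds Laplace noise of scale $4/(\epsilon R)$, with the noise clamped to $[-1/15,1/15]$. It sends STOP if the result exceeds $1/10$.

*Privacy.* Without clamping, the test is $(\epsilon/2,0)$-DP. Clamping occurs with probability $e^{-\epsilon R/60}\le\delta^3$. Step 1 of Appendix B.3 thus becomes $P(E)\le e^{\epsilon/2}P_h(E)+3\delta^3$.

A pass implies $\bar p\le1/6$. Then $S^-$ always contains at least $5R/6-1\ge3R/4$ near gradients, and no interruption occurs in Step 2. Step 3 is unchanged. Since $e^{1/2}\delta^2+3\delta^3\le\delta$, both privacy guarantees follow.

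*Utility.* Under Assumption 2, $\bar p+1/15\le1/32+1/15<1/10$, so no user stops. The bound on $\Delta_N$ with $N$ large gives $\mathcal O(\mathcal C_*D_0\gamma)$. ∎

### D.2 Lower Bounds in Theorem 4.3

We use Gaussian fingerprinting (Bun et al., 2014; Cai et al., 2021), replication of records (Steinke and Ullman, 2016), and padding with zeros (Bassily et al., 2014). The threshold comes from the way the replicas are placed among the users. Take $x^0=0$ and fix any $(\epsilon,\delta)$-DP algorithm.

**Construction.** Let $g_0=\Lambda/(2\epsilon)$. It is at least 1, because $\delta\le1/d$ and $d$ is large. Declare a fraction $\varphi$ of the $MR$ record positions *active*, and split these into $n$ groups of size at most $g_0$.

Draw $\theta,\xi_1,\dots,\xi_n$ independently from $\mathcal N(0,I_d/d)$. Every record in group $j$ equals $B\,\mathrm{clip}_2(\theta+\omega\xi_j)$, and every inactive record equals $0$. The loss is

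$$
f(x,v)=\kappa H_{D_0}(x)-\langle v,x\rangle,\qquad\kappa=2\varphi B/D_0 .
$$

We require

$$
0<\omega\le\tfrac1{200},\qquad n\le\tfrac\omega{100}\sqrt{d/\Lambda},\qquad4B\le\mathcal C,\qquad2\varphi B\le\nu D_0. \tag{6}
$$

The average record $\bar v$ has norm at most $\kappa D_0$, so $x^*=\bar v/\kappa$ lies in $\mathcal B$. The losses are convex and $\nu$-smooth, with gradients bounded by $4B\le\mathcal C$. Only the moment condition remains to be checked, and it depends on the placement.

Let $\mathcal G$ be the event that $0.9\le\|\theta\|\le1.1$ and $\|\xi_j\|\le2$ for all $j$. On $\mathcal G$ no record is clipped. Since $n\le\sqrt d$, Gaussian concentration gives $\mathbb P(\mathcal G^c)\le10^{-4}$ when $c_0$ is large.

**Lemma D.1.** Under (6), the algorithm has expected excess risk at least $\varphi BD_0/10$ on some dataset arising on $\mathcal G$.

*Proof.* Let $A=\mathrm{clip}_1(\hat x/D_0)$. The centered Gaussian vector $\theta-\omega^{-1}\sum_j\xi_j$ is uncorrelated with every $\theta+\omega\xi_j$, and is therefore independent of $A$. Thus

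$$
\mathbb E\langle A,\theta\rangle=\omega^{-1}\sum_j\mathbb E\langle A,\xi_j\rangle. \tag{7}
$$

Let $A'$ be the corresponding output when $\xi_j$ is replaced by an independent copy. Then $\mathbb P(\langle A',\xi_j\rangle>t)\le e^{-dt^2/2}$ for $t\ge0$.

At most $g_0$ records change. Group privacy therefore applies with factor $e^{\Lambda/2}$ and additive term at most $\delta e^{\Lambda/2}/\epsilon\le d^{-1/2}$. Hence

$$
\mathbb P(\langle A,\xi_j\rangle>t)\le\min\{1,e^{(\Lambda-dt^2)/2}\}+d^{-1/2}.
$$

Use this bound for $t\le2$, and use $\mathbb P(\|\xi_j\|>t)\le e^{-d(t-1)^2/2}$ for $t>2$. Integrating over $t$ gives

$$
\mathbb E\langle A,\xi_j\rangle\le\sqrt{\Lambda/d}+(2+\sqrt{2\pi})/\sqrt d\le6\sqrt{\Lambda/d}.
$$

By (6) and (7), $\mathbb E\langle A,\theta\rangle\le0.06$.

Since $\|\bar v\|\le\kappa D_0$, projecting onto $\mathcal B$ does not increase $F$. On $\mathcal G$ we have $\|\bar v/(\varphi B)-\theta\|\le0.01$, so

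$$
F(\hat x)-F^*\ge\frac{\|\bar v\|^2}{2\kappa}-D_0\langle A,\bar v\rangle\ge\varphi BD_0\big(0.18-\langle A,\theta\rangle\big).
$$

Finally, by Cauchy–Schwarz,

$$
\mathbb E\big[\mathbf 1_{\mathcal G}(0.18-\langle A,\theta\rangle)\big]\ge0.18\,\mathbb P(\mathcal G)-0.06-\sqrt{\mathbb P(\mathcal G^c)}\ge0.1.\qquad∎
$$

Let $n_*=\lfloor\sqrt{d/\Lambda}/20000\rfloor$, which is at least 1 when $c_0$ is large. For any $g\in[g_0/2,g_0]$, we have $n_*g\asymp\gamma MR$ and $n_*g\le\gamma MR$. There are three cases.

**Case 1: $R\le g_0$.** Take $g=R\lfloor g_0/R\rfloor$ and $\omega=1/200$. Activate $\min\{MR,n_*g\}$ positions, in at most $n_*$ groups that each consist of whole users. All the records of a user are then identical, so the moment condition holds for every $\varsigma$.

Here $\varphi\asymp\min\{1,\gamma\}$. With $B=\min\{\mathcal C/4,\ \nu D_0/(2\varphi)\}$, Lemma D.1 gives the lower bound $\Omega(D_0\min\{\nu D_0,\mathcal C,\mathcal C\gamma\})$.

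In the remaining cases, $R>g_0$ and we take $g=\lfloor g_0\rfloor$.

**Case 2: $n_*g\le MR$.** Take $\omega=1/200$ and $n_*$ groups of size $g$, so that $\varphi\asymp\gamma$ and $\varphi\le\gamma$. Spread the active positions evenly among the users.

Each user's active fraction is at most $\min\{1,\gamma+1/R\}\le2/r$. The moment in Assumption 2 is therefore at most $4B(2/r)^{1/q}\le8Br^{-1/q}$. With $B=\min\{\mathcal C_*/8,\ \nu D_0/(2\varphi)\}$, the moment condition holds, and Lemma D.1 gives $\Omega(D_0\min\{\nu D_0,\mathcal C_*\gamma\})$.

**Case 3: $n_*g>MR$.** Here $\gamma>1$, so $r=1$ and $\mathcal C_*\le\varsigma$. Activate all positions, in $n=\lceil MR/g\rceil\le n_*$ groups, and put $\omega=100n\sqrt{\Lambda/d}\le1/200$.

Since $n\le2MR/g$, we have $\omega\le800/\gamma$. On $\mathcal G$, any two records are within $4B\omega$ of each other. With $B=\min\{\mathcal C/4,\ \nu D_0/2,\ \varsigma\gamma/3200\}$, the moment condition holds, and Lemma D.1 gives $\Omega(D_0\min\{\nu D_0,\mathcal C,\mathcal C_*\gamma\})$.

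This completes the proof of Theorem 4.3. ∎

### D.3 Zero-Concentrated Privacy

**Claim D.2.** Let $\mathcal C=\infty$, $d\ge4$ and $\rho R^2\le d/6$. Every $\rho$-zCDP algorithm has expected excess risk at least $\nu D_0^2/64$ on some instance with zero within-user variance.

*Proof.* Take $x^0=0$ and $f(x,v)=\frac\nu2\|x\|^2-\langle v,x\rangle$. Give user 1 exactly $R$ copies of $M\nu w$, and set all other records to zero. Then $x^*=w$. Let $w$ range over a $D_0/2$-separated subset of $\mathcal B$ with at least $2^d$ points.

The outputs of a $\rho$-zCDP algorithm on datasets differing in $R$ records have Kullback–Leibler divergence at most $\rho R^2$ (Bun and Steinke, 2016). By Fano's inequality, there is a $w$ for which $\|\hat x-w\|\ge D_0/4$ with probability at least

$$
1-\frac{\rho R^2+\log2}{d\log2}\ge\frac12 .
$$

Since $F(\hat x)-F^*=\frac\nu2\|\hat x-w\|^2$, the claim follows. ∎
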